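# Monotone Convergence of Ritz Vectors from Krylov Subspaces

Claude

*Autonomous unpublished manuscript*

The Ritz values and the harmonic Ritz values of the symmetric Lanczos process converge monotonically. We ask whether the vectors do too, assuming exact arithmetic and counting only eigenvectors represented in the starting vector. Consider the span of the Ritz vectors for the $m$ smallest Ritz values. We show that every step reduces the tangent of its largest angle with the corresponding invariant subspace, and we find the best possible factor. An individual interior Ritz vector improves at every step once the preceding Ritz value has passed its eigenvalue. Harmonic Ritz vectors, viewed as Ritz vectors of the shifted inverse, can deteriorate. However, for an eigenvalue adjacent to the shift, the loss is bounded in terms of the progress of the harmonic Ritz value, independently of all gaps in the spectrum.

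KEY WORDS: Lanczos process, Ritz vector, harmonic Ritz vector, principal angles, monotone convergence

## 1. Introduction

Let $A$ be real and symmetric. As a Krylov subspace grows, its $i$th Ritz value decreases towards the $i$th eigenvalue. Paige, Parlett and van der Vorst [9] showed that the harmonic Ritz values are just as orderly: they approach the eigenvalues on either side of a shift monotonically. They also remarked that every member of the Ritz basis changes at each step. We ask whether these changes are always for the better.

For values, monotonicity needs only nested subspaces. For vectors this is not enough. Take $A=\operatorname{diag}(0,1,2/\epsilon^2)$ with small $\epsilon>0$, and the span of $(1,0,\epsilon)^t$. When $(0,1,0)^t$ is adjoined, the error in the first Ritz vector jumps from $\arctan\epsilon$ to a right angle. The standard bounds for Ritz vectors [8,11] and harmonic Ritz vectors [13] concern one subspace at a time, and do not compare the actual errors at two steps.

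The closest result we know is that of Knyazev and Skorokhodov [7, Theorem 1.3.1]. One step of steepest descent, which is the first Lanczos step, multiplies the tangent of the error angle by at most $(\lambda_n-\lambda_2)/(\lambda_n-\lambda_1)$, and this is sharp. Knyazev [7, §1.4] conjectured the analogous Lanczos estimate, accumulated from the starting vector. That estimate follows from the location of the zeros of the polynomial defining the Ritz vector. It says nothing about two consecutive later steps, between which all the zeros move. Step by step monotonicity of the Euclidean error is known for positive definite linear systems [2,5] and for certain matrix functions [1,3]. For eigenvectors and invariant subspaces it appears to be new.

Our tool is Kahan's tridiagonal matrix, used in [9] to connect harmonic Ritz values with Lehmann's intervals. Varying its last row and column turns a Lanczos step into a continuous motion along which the error can be differentiated.

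Section 2 sets up this motion. Section 3 extends the Knyazev–Skorokhodov factor to every Lanczos step and to extreme Ritz subspaces of every dimension. Section 4 treats interior Ritz vectors and Section 5 harmonic Ritz vectors. Section 6 shows that the loss allowed in Section 5 really occurs.

## 2. Notation for Krylov Subspaces

Let $\|b\|=1$ and $\mathcal K^j=\operatorname{span}\{b,Ab,\dots,A^{j-1}b\}$. **Throughout, $A$ is restricted to the smallest invariant subspace containing $b$**, whose dimension is $n$. Thus the eigenvalues $\lambda_1<\dots<\lambda_n$ are simple, and the unit eigenvectors can be chosen with $b^tz_i>0$. We write $x-A$ for $xI-A$.

The Lanczos vectors are $v_{l+1}=P_l(A)b$, where $P_l$ has degree $l$. With $V_j=[v_1,\dots,v_j]$, the matrix $T_j=V_j^tAV_j$ is tridiagonal with positive off-diagonal entries. Its eigenvalues are the Ritz values $\theta_1^{(j)}<\dots<\theta_j^{(j)}$, and the unit Ritz vectors $y_i^{(j)}$ are chosen with $b^ty_i^{(j)}>0$.

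For $j<n$ put
$$p(x)=p_j(x)\equiv(P_0(x),\dots,P_j(x))^t .$$
For a polynomial $f$ of degree at most $j$, and an eigenpair $(\lambda,z)$ of $A$,
$$(V_{j+1}p(x))^tf(A)b=f(x),\qquad V_{j+1}^tz=(b^tz)\,p(\lambda).\tag{2.1}$$
The Ritz vectors of step $j+1$ are multiples of $V_{j+1}p(\theta_i^{(j+1)})$. Since $P_j(\theta_i^{(j)})=0$, those of step $j$ are multiples of $V_{j+1}p(\theta_i^{(j)})$. So the two sets lie on one curve.

To travel along this curve, let $e$ be the last column of $I_{j+1}$ and consider
$$B(\alpha)\equiv T_{j+1}+\alpha ee^t .$$
These are the matrices of Kahan [10, Ch. 10] and of Gauss–Radau quadrature [4]. The eigenvalues $\xi_1<\dots<\xi_{j+1}$ of $B$ are strictly interlaced by those of $T_j$. The three-term recurrence gives $(x-B)p(x)=\omega(x)e$ for a polynomial $\omega$. Define
$$s_l\equiv p(\xi_l)/\|p(\xi_l)\|,\qquad \rho_l\equiv e^ts_l\ne0,\qquad f_l(x)\equiv s_l^tp(x).$$
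The $s_l$ are orthonormal eigenvectors of $B$. Hence $f_l$ has degree $j$, its zeros are the other eigenvalues of $B$, and $f_l(\xi_l)>0$. Moreover
$$(x-\xi_l)f_l(x)=\rho_l\,\omega(x).\tag{2.2}$$

**Lemma 1** *As $\alpha$ goes from $0$ to $\infty$, the eigenvalue $\xi_{j+1}$ increases to $\infty$, and for $i\le j$ the pair $(\xi_i,V_{j+1}s_i)$ moves from $(\theta_i^{(j+1)},y_i^{(j+1)})$ to $(\theta_i^{(j)},y_i^{(j)})$. Further $d\xi_l/d\alpha=\rho_l^2$, and*
$$\frac{\partial f_i(x)}{\partial\alpha}=\sum_{l\ne i}\frac{\rho_i\rho_l}{\xi_i-\xi_l}f_l(x).\tag{2.3}$$
*If $x\neq\xi_l$, the $l$th term of this sum equals*
$$\rho_l^2\left(\frac1{\xi_l-x}-\frac1{\xi_l-\xi_i}\right)f_i(x).\tag{2.4}$$

*Proof* The two derivatives are the usual perturbation formulas for a simple eigenpair, with $dB/d\alpha=ee^t$. By (2.2), $\rho_if_l(x)=\rho_lf_i(x)(x-\xi_i)/(x-\xi_l)$, which gives (2.4). For $i\le j$ the eigenvalue $\xi_i$ increases and stays below $\theta_i^{(j)}$. Since $\det(x-B)=\det(x-T_{j+1})-\alpha\det(x-T_j)$, its limit is an eigenvalue of $T_j$, necessarily $\theta_i^{(j)}$. The vectors converge because $p$ is continuous, and $\xi_{j+1}\to\infty$ because the trace does. ■

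## 3. The Extreme Ritz Subspaces

Fix $m$. For $j\ge m$ let
$$\phi_1^{(j)}\ge\dots\ge\phi_m^{(j)}$$
be the principal angles between $\operatorname{span}\{y_1^{(j)},\dots,y_m^{(j)}\}$ and $\operatorname{span}\{z_1,\dots,z_m\}$. Replacing $A$ by $-A$ covers the other end of the spectrum.

**Theorem 1** *Let $m\le j<n$. All these angles are less than $\pi/2$, and*
$$\tan\phi_1^{(j+1)}\le q\,\tan\phi_1^{(j)},\qquad q\equiv\frac{\lambda_n-\lambda_{m+1}}{\lambda_n-\lambda_m}<1.\tag{3.5}$$
*More generally*
$$\sum_{i=1}^r\tan^2\phi_i^{(j+1)}\le q^2\sum_{i=1}^r\tan^2\phi_i^{(j)},\qquad r=1,\dots,m.\tag{3.6}$$
*For any given $A$, $m$, $r$ and $j$ with $m\le j\le n-2$, no factor smaller than $q$ serves for all $b$.*

No assumption is made about how far convergence has progressed. In particular $\theta_m^{(j)}$ may still exceed $\lambda_{m+1}$.

### Justification

We need one matrix inequality.

**Lemma 2** *Let $N$ be symmetric positive semidefinite, $t>0$, and $\Sigma=\operatorname{diag}(\sigma_i)$ with $0<\sigma_1\le\dots\le\sigma_m\le1$. Then for each $r\le m$,*
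$$\sum_{i=1}^r\left[(t+\Sigma N\Sigma)^{-1}\right]_{ii}\ \ge\ \sum_{i=1}^r\left[(t+N)^{-1}\right]_{ii}.$$

*Proof* Put $R(\tau)=(t+\Sigma^\tau N\Sigma^\tau)^{-1}$ and $D=\operatorname{diag}(d_i)=-\log\Sigma$, so that $d_1\ge\dots\ge d_m\ge0$. Differentiation gives
$$R'=RD(I-tR)+(I-tR)DR .$$
Since $0\prec tR\preceq I$, we have $R_{ii}\ge t\sum_lR_{il}^2$. Therefore
$$R'_{ii}=2d_iR_{ii}-2t\sum_ld_lR_{il}^2\ \ge\ 2t\sum_l(d_i-d_l)R_{il}^2 .$$
On summing over $i\le r$, the terms with $l\le r$ cancel and the rest are nonnegative. Integrate over $0\le\tau\le1$. ■

If $j+1=n$, the left side of (3.6) vanishes and only the finiteness of the tangents needs proof. For $\alpha\ge0$ put
$$Y=V_{j+1}[s_1,\dots,s_m],\qquad Z=[z_1,\dots,z_m],\qquad C=Y^tZ,$$
$$\Xi=\operatorname{diag}(\xi_1,\dots,\xi_m),\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m).$$
Note that $\xi_l\ge\theta_l^{(j+1)}\ge\lambda_l>\lambda_m$ for $l>m$.

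*The angles are acute.* By (2.1), the range of $Y$ consists of the vectors $f(A)b$ with $\deg f\le j$ and $f(\xi_l)=0$ for all $l>m$. If such a vector is orthogonal to $Z$, then $f$ also vanishes at $\lambda_1,\dots,\lambda_m$. It then has $j+1$ zeros, so $f=0$. Thus $C$ is nonsingular. The same count, with degree at most $j-1$, applies to the Ritz subspace of step $j$. From now on let $j+1<n$.

*Their derivatives.* By (2.1), $C_{ik}=(b^tz_k)f_i(\lambda_k)$. Use (2.3), and rewrite the terms with $l>m$ by (2.4). This gives
$$C'=\Omega C+\sum_{l>m}\rho_l^2\left[C(\xi_l-\Lambda)^{-1}-(\xi_l-\Xi)^{-1}C\right],$$
where $\Omega$ is skew-symmetric, with off-diagonal entries $\rho_i\rho_l/(\xi_i-\xi_l)$.

Let $C=G\Sigma H^t$ be a singular value decomposition with $\sigma_1\le\dots\le\sigma_m$, and let $g_i,h_i$ be the columns of $G,H$. The positive definite matrix $C^tC$ is analytic in $\alpha$, so it has analytic eigenvalues and orthonormal eigenvectors by Rellich's theorem [6, Ch. II, §6]. Outside a discrete set of $\alpha$, the ordered decomposition may therefore be taken locally analytic. Then $\sigma_i'=g_i^tC'h_i$, that is,
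$$\frac{\sigma_i'}{\sigma_i}=-\sum_{l>m}\rho_l^2\Delta_{li},\qquad 
\Delta_{li}\equiv g_i^t(\xi_l-\Xi)^{-1}g_i-h_i^t(\xi_l-\Lambda)^{-1}h_i .$$
The sum of squared tangents $F(\alpha)\equiv\sum_{i\le r}(\sigma_i^{-2}-1)$ is continuous and piecewise analytic, with
$$F'=2\sum_{l>m}\rho_l^2\sum_{i\le r}\sigma_i^{-2}\Delta_{li}.\tag{3.7}$$
By Lemma 1 we must show that $F(0)\le q^2F(\infty)$.

*Every $l$ contributes a nonnegative amount.* Since $\alpha\ge0$, we have $\Xi\succeq Y^tAY$. Also $A-\lambda_m\succeq Z(\Lambda-\lambda_m)Z^t$. With $N=H^t(\lambda_m-\Lambda)H\succeq0$ these give
$$G^t(\Xi-\lambda_m)G\succeq-\Sigma N\Sigma .$$
Fix $l>m$ and put $t=\xi_l-\lambda_m>0$. Then
$$0\prec G^t(\xi_l-\Xi)G\preceq t+\Sigma N\Sigma,\qquad H^t(\xi_l-\Lambda)H=t+N .$$
Inversion reverses the order, so Lemma 2 shows that every partial sum $\Delta_{l1}+\dots+\Delta_{li}$ is nonnegative. The weights $\sigma_i^{-2}$ are positive and nonincreasing. Summation by parts therefore yields
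$$\sum_{i\le r}\sigma_i^{-2}\Delta_{li}\ge0\qquad(l>m).\tag{3.8}$$

*The largest eigenvalue of $B$ supplies the factor.* Now write $t=\xi_{j+1}$. It starts at or below $\lambda_n$ and tends to infinity. Suppose that $t>\lambda_n$, and let $y=Yg_i$. Then $y=f(A)b$ with $\deg f\le j$ and $f(t)=0$, so $(t-A)^{-1}y\in\mathcal K^j$. Write this vector as $V_{j+1}a$, where $e^ta=0$. Then
$$(t-B)a=(t-T_{j+1})a=V_{j+1}^ty .$$
Multiplication by $[s_1,\dots,s_m]^t$ gives $Y^t(t-A)^{-1}y=(t-\Xi)^{-1}g_i$. Since $Z^ty=\sigma_ih_i$, it follows that
$$g_i^t(t-\Xi)^{-1}g_i=y^t(t-A)^{-1}y\ \ge\ \sigma_i^2\,h_i^t(t-\Lambda)^{-1}h_i+\frac{1-\sigma_i^2}{t-\lambda_{m+1}} .$$
Consequently
$$\Delta_{j+1,i}\ge(1-\sigma_i^2)\,\gamma(t),\qquad \gamma(t)\equiv\frac1{t-\lambda_{m+1}}-\frac1{t-\lambda_m}.\tag{3.9}$$
By (3.7) and (3.8), $F$ never decreases. By (3.9) and $t'=\rho_{j+1}^2$, we also have $F'\ge2\gamma(t)t'F$ once $t>\lambda_n$. As $\int_{\lambda_n}^\infty\gamma(t)\,dt=-\log q$, this proves (3.6), and (3.5) is the case $r=1$.

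*Sharpness.* Let $J=\{1,\dots,j+1\}\setminus\{m\}$. Take $b$ proportional to $\sum b_iz_i$, where $b_i=1$ for $i\in J$, $b_n=\epsilon$, and all other $b_i=\epsilon^2$. As $\epsilon\to0$, the space $\mathcal K^j$ tends to $\operatorname{span}\{z_i:i\in J\}$. The limit of $\mathcal K^{j+1}$ contains $z_n$ as well, because $\mathcal K^{j+1}$ contains $\epsilon^{-1}\prod_{i\in J}(A-\lambda_i)b$.

The Ritz subspace at step $j$ is $\chi_j(A)\mathcal K^m$, where $\chi_j(x)=\prod_{l>m}(\theta_l^{(j)}-x)$. The two limits just found show that
$$\chi_j\to\chi\equiv\prod_{l=m+2}^{j+1}(\lambda_l-x),\qquad \chi_{j+1}\to(\lambda_n-x)\chi .$$
Let $\ell_1,\dots,\ell_m$ be the Lagrange polynomials for $\lambda_1,\dots,\lambda_m$. The nonzero tangents at step $j$ are the nonzero singular values of the matrix
$$\left[\frac{b_i\,\chi_j(\lambda_i)\,\ell_k(\lambda_i)}{b_k\,\chi_j(\lambda_k)}\right]_{i>m,\ k\le m},$$
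and likewise at step $j+1$. After multiplication by $\epsilon^2$, only the entry $(m+1,m)$ has a nonzero limit. Passing from $j$ to $j+1$ multiplies that limit by $q$. ■

### Comments

The inequalities survive restarting with exact shifts [12]. The span of the first $k\ge m$ Ritz vectors is itself a Krylov subspace, with starting vector $\prod_{l>k}(\theta_l^{(j)}-A)b$, and it has the same first $m$ Ritz pairs. The vectors $z_1,\dots,z_m$ are still represented, and the loss of any other eigenvector can only reduce $q$. So a restart that keeps these $k$ vectors leaves the angles unchanged, and every subsequent enlargement of the subspace satisfies (3.6).

The factor $q$ describes the worst single step. Over many steps the Chebyshev bounds [11] are of course better.

## 4. Interior Ritz Vectors

An individual vector inside the subspace need not improve from the start. Take $A=\operatorname{diag}(-3,-2,\dots,3)$ and $b$ proportional to $(1,\dots,1)^t$. Then $\theta_3^{(5)}=0=\lambda_4$, so $y_4^{(5)}$ is orthogonal to $z_4$, whereas $y_4^{(4)}$ is not. Here another Ritz value is crossing $\lambda_4$ on the way to its own eigenvalue. When such crossings are over, convergence is monotone.

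**Theorem 2** *Let $(\lambda,z)$ be an eigenpair of $A$, let $i\le j<k\le n$, and suppose that*
$$\theta_{i-1}^{(j)}<\lambda\le\theta_i^{(k)},\tag{4.10}$$
*where $\theta_0^{(j)}=-\infty$. Then*
$$0<\cos\angle(y_i^{(j)},z)\le\cos\angle(y_i^{(j)},y_i^{(k)})\,\cos\angle(y_i^{(k)},z).\tag{4.11}$$
*In particular $\angle(y_i^{(j)},z_i)$ decreases strictly from the first step $j\ge i$ at which $\theta_{i-1}^{(j)}<\lambda_i$.*

### Justification

Put $\theta=\theta_i^{(k)}$ and $y=y_i^{(k)}$. For $j\le r<k$, apply Lemma 1 to the step from $r$ to $r+1$. By interlacing and (4.10),
$$\xi_{i-1}<\lambda\le\theta\le\xi_i\qquad\text{for }0\le\alpha\le\infty,$$
the first inequality being absent when $i=1$. So $f_i>0$ on $[\lambda,\theta]$, including in the limit $\alpha=\infty$. By (2.4),
$$\frac{\partial}{\partial\alpha}\log\frac{f_i(\lambda)}{f_i(\theta)}=\sum_{l\ne i}\rho_l^2\left(\frac1{\xi_l-\lambda}-\frac1{\xi_l-\theta}\right)\le0 .$$
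The inner products of $V_{r+1}s_i$ with $z$ and $y$ are $(b^tz)f_i(\lambda)$ and $(b^ty)f_i(\theta)$. Comparing $\alpha=\infty$ with $\alpha=0$ gives
$$0<\frac{z^ty_i^{(r)}}{y^ty_i^{(r)}}\le\frac{z^ty_i^{(r+1)}}{y^ty_i^{(r+1)}} .$$
Chaining these inequalities for $r=j,\dots,k-1$ proves (4.11). For $\lambda=\lambda_i$ the second inequality in (4.10) is automatic. The decrease is strict because $y$ has a nonzero component along $v_k$, so that $y\ne y_i^{(j)}$. ■

### Comments

Under (4.10), inequality (4.11) also shows that $\angle(y_i^{(j)},y_i^{(k)})$ is a *lower* bound for the error in $y_i^{(j)}$. This bound can be computed from $T_k$ alone.

## 5. The Harmonic Ritz Vectors

Krylov subspaces are shift invariant, so we put the shift at zero and assume that $A$ is nonsingular. As in [9], the harmonic Ritz values $\tilde\theta$ are the reciprocals of the nonzero Ritz values of $A^{-1}$ from $A\mathcal K^j$. If $\tilde y\in\mathcal K^j$ is a harmonic Ritz vector, the corresponding Ritz vector of $A^{-1}$ is
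$$u=A\tilde y/\|A\tilde y\| .$$
We measure the error by the angle between $u$ and the eigenvector. This is the error angle of $\tilde y$ in the $A^2$ inner product, which is the inner product of the minimum residual method.

Label the positive harmonic Ritz values $\tilde\theta_1^{(j)}<\tilde\theta_2^{(j)}<\cdots$, with vectors $u_i^{(j)}$, and set $\tilde\theta_0^{(j)}=0$. Once $\tilde\theta_i^{(j)}$ exists, it is nonincreasing in $j$ and bounded below by the $i$th positive eigenvalue of $A$. This is interlacing for $A^{-1}$; see [9, §7]. Negative values are treated by changing the sign of $A$.

**Theorem 3** *Let $(\lambda,z)$ be an eigenpair of $A$ and let $j<k<n$. Suppose that $\tilde\theta_i^{(j)}$ exists and that*
$$\tilde\theta_{i-1}^{(j)}<\lambda\le\tilde\theta_i^{(k)}.\tag{5.12}$$
*Put $\varphi_r=\angle(u_i^{(r)},z)$, and define $\psi\in[0,\pi/2)$ by $\cos^2\psi=\tilde\theta_i^{(k)}/\tilde\theta_i^{(j)}$. Then*
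$$\varphi_k\le\varphi_j+\psi.\tag{5.13}$$
*If $T_k$ is positive definite, then $\cos\varphi_j\le\cos\psi\cos\varphi_k$, and hence $\varphi_k\le\varphi_j$.*

Condition (5.12) always holds when $i=1$ and $\lambda$ is the smallest positive eigenvalue.

**Corollary 1** *Let $\lambda>0$ be an eigenvalue of least modulus, let $i=1$, and suppose that $\tilde\theta_1^{(j)}$ exists. Then for $j<k<n$,*
$$\sin\angle(\tilde y_1^{(k)},z)\le\sin\varphi_k\le(1+\sqrt2)\sin\varphi_j .$$

### Justification

*The vectors lie on the same curve.* Consider step $r<n$, and write $p=p_r$. By (2.1), $A\mathcal K^r$ is the orthogonal complement of $V_{r+1}p(0)$ in $\mathcal K^{r+1}$. Let $\tilde\theta$ be a zero of
$$K_r(x)\equiv p(x)^tp(0).$$
Then $u=V_{r+1}p(\tilde\theta)$ lies in $A\mathcal K^r$. For $\deg f<r$, (2.1) gives
$$(A^{-1}u)^tAf(A)b=f(\tilde\theta)=\tilde\theta^{-1}u^tAf(A)b .$$
So $(1/\tilde\theta,u)$ is a Ritz pair of $A^{-1}$.

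If $T_r$ is nonsingular, let $\bar T$ be Kahan's matrix, obtained from $T_{r+1}$ by choosing the last diagonal entry to make it singular. Its null vector is $p(0)$, so its $r$ nonzero eigenvalues are the zeros of $K_r$. They account for all the harmonic Ritz values.

If $T_r$ is singular, then $P_r(0)=0$ and $K_r=K_{r-1}$. The zeros of $K_r$ are now the nonzero eigenvalues of $T_r$, at which $P_r$ vanishes. The remaining Ritz value of $A^{-1}$ is zero. Such a step changes neither the harmonic Ritz values nor their vectors, so it may be ignored.

*The motion from step $r-1$ to step $r$.* Let $j<r\le k$, with $T_r$ nonsingular. For $0<w\le1$ put
$$D=\operatorname{diag}(1,\dots,1,\sqrt w),\qquad B_w=D^{-1}\bar TD^{-1}.$$
The inertia of $B_w$ does not depend on $w$, and $(x-B_w)Dp(x)$ is a multiple of $e$. We reuse the notation of Section 2, with $\xi_l$ the eigenvalues of $B_w$ and
$$s_l=\frac{Dp(\xi_l)}{\|Dp(\xi_l)\|},\qquad \rho_l=\frac{e^ts_l}{\sqrt w},\qquad f_l(x)=s_l^tDp(x).$$
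Then (2.2) holds with a new $\omega$. The last entry of $Dp=\sum_lf_ls_l$ gives $P_r=\sum_l\rho_lf_l$. Primes now mean $d/dw$. From $B_w'=-(ee^tB_w+B_wee^t)/(2w)$ we get
$$\xi_l'=-\xi_l\rho_l^2.\tag{5.14}$$

Let $\xi=\xi_\nu$ be the $i$th positive eigenvalue of $B_w$, and write $\rho=\rho_\nu$ and $f=f_\nu$. The nonzero $\xi_l$ are the zeros of
$$p(x)^tD^2p(0)=K_{r-1}(x)+wP_r(0)P_r(x).$$
As $w\to0$, those that stay bounded tend to the simple, nonzero zeros of $K_{r-1}$, one to each. Hence $\xi$ decreases from $\tilde\theta_i^{(r-1)}$ to $\tilde\theta_i^{(r)}$ as $w$ goes from $0$ to $1$. The same holds for the smaller positive eigenvalues, so (5.12) gives $\xi_{\nu-1}<\lambda\le\xi$ throughout. It follows that
$$c(w)\equiv(b^tz)f(\lambda)>0,\qquad c(0+)=\cos\varphi_{r-1},\qquad c(1)=\cos\varphi_r .$$

*The derivative of $c$.* We have $f(x)=\kappa(w)\prod_{l\ne\nu}(\xi_l-x)$ for some $\kappa\neq0$. By (5.14),
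$$\frac{\partial}{\partial w}\log|f(x)|=\frac{\kappa'}\kappa-\sum_{l\ne\nu}\frac{\xi_l\rho_l^2}{\xi_l-x}.$$
At $x=\xi$ the left side equals $\rho^2/2$, because $s_\nu'$ is orthogonal to $Dp(\xi)$ and $s_\nu^tD'p(\xi)=\rho^2f(\xi)/2$. Subtracting this case from the case $x=\lambda$ gives
$$\frac{c'}c=\frac{\rho^2}2+(\xi-\lambda)\sum_{l\ne\nu}\frac{\xi_l\,\rho_l^2}{(\xi_l-\xi)(\xi_l-\lambda)}.\tag{5.15}$$
All the denominators are positive. Thus only the values $\xi_l$ on the far side of the shift can do harm.

If $T_k$ is positive definite there are no such values. Then $c'/c\ge\rho^2/2=-\xi'/(2\xi)$, so $c\sqrt\xi$ is nondecreasing through all the steps. This proves the last assertion of the theorem.

In general, replace $\xi_l$ in the numerators of (5.15) by the smaller number $\xi_l-\xi$. By (2.2) and $P_r=\sum_l\rho_lf_l$,
$$\rho P_r(\lambda)=f(\lambda)\left[\rho^2+(\xi-\lambda)\sum_{l\ne\nu}\frac{\rho_l^2}{\xi_l-\lambda}\right].$$
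With $\zeta_r\equiv v_{r+1}^tz=(b^tz)P_r(\lambda)$ we obtain $c'\ge\rho\zeta_r-\rho^2c/2$. By (5.14) this reads
$$\left(\frac c{\sqrt\xi}\right)'\ge\zeta_r\frac{\rho}{\sqrt\xi},\qquad\text{where}\qquad \frac{\rho^2}{\xi}=\left(\frac1\xi\right)'.$$
Integrate over $0<w\le1$ and use the Cauchy–Schwarz inequality. Writing $\tau_r=1/\tilde\theta_i^{(r)}$, we find
$$\sqrt{\tau_r}\cos\varphi_r-\sqrt{\tau_{r-1}}\cos\varphi_{r-1}\ge-|\zeta_r|\sqrt{\tau_r-\tau_{r-1}} .$$

Now sum over $r=j+1,\dots,k$. The vectors $u_i^{(j)},v_{j+2},\dots,v_{k+1}$ are orthonormal, so $\sum_r\zeta_r^2\le\sin^2\varphi_j$. A second use of Cauchy–Schwarz gives
$$\sqrt{\tau_k}\cos\varphi_k\ge\sqrt{\tau_j}\cos\varphi_j-\sqrt{\tau_k-\tau_j}\,\sin\varphi_j .$$
After division by $\sqrt{\tau_k}$ this is $\cos\varphi_k\ge\cos(\varphi_j+\psi)$, which proves (5.13). ■

For the corollary let $u=u_1^{(j)}$. Since $\|\lambda A^{-1}\|=1$,
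$$\cos^2\psi\ge\lambda/\tilde\theta_1^{(j)}=\lambda\,u^tA^{-1}u\ge\cos^2\varphi_j-\sin^2\varphi_j .$$
Hence $\sin\psi\le\sqrt2\sin\varphi_j$, while (5.13) gives $\sin\varphi_k\le\sin\varphi_j+\sin\psi$. Finally, $\tilde y_1^{(k)}$ is a multiple of $A^{-1}u_1^{(k)}$, and multiplication by $A^{-1}$ cannot increase the angle with its dominant eigenvector $z$. ■

## 6. An Example Near a Peak of Conjugate Gradients

The peaks of the conjugate gradient error observed in [9] occur when a Ritz value is close to zero. The same event can spoil the monotonicity of a harmonic Ritz vector. Take $b=e_1$ and
$$A=\begin{pmatrix}\eta^2&\eta\bar\eta&0\\ \eta\bar\eta&\bar\eta^2-\delta&1\\0&1&a\end{pmatrix},\qquad 0<\eta<1,\quad \bar\eta=\sqrt{1-\eta^2}.$$
For $\delta=0$ the eigenvalues of $T_2$ are $0$ and $1$, so $\lambda_1<0<\lambda_2<1<\lambda_3$. For small $\delta>0$ these inequalities persist, and the first Ritz value has just crossed zero. We take $i=j=1$, $k=2$ and $z=z_2$.

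At the first step $\tilde\theta_1^{(1)}=1$ and $u_1^{(1)}=(\eta,\bar\eta,0)^t$. The recurrence gives
$$P_1(x)=\frac{x-\eta^2}{\eta\bar\eta},\qquad P_2(x)=\frac{x(x-1)+\delta(x-\eta^2)}{\eta\bar\eta},$$
and $K_2(x)=0$ becomes $(1-x)(1+\delta x)=\delta^2(x-\eta^2)$. Thus, as $\delta\to0$,
$$\tilde\theta_1^{(2)}=1-\delta^2\bar\eta^2+O(\delta^3),\qquad \psi=\delta\bar\eta+O(\delta^2),\qquad u_1^{(2)}=u_1^{(1)}+\psi e_3+O(\delta^2).$$
The eigenvector $z$ is a positive multiple of $p_2(\lambda_2)$. At $\delta=0$ we therefore have $z^tu_1^{(1)}>0$ and $e_3^tz<0$, and so
$$\lim_{\delta\to0+}\frac{\varphi_2-\varphi_1}{\psi}=\frac{|e_3^tz|}{\sin\varphi_1}\bigg|_{\delta=0}>0.\tag{6.16}$$
The value improves while the vector gets worse. For $a\le-1$ this happens even though $\lambda_2$ is the eigenvalue nearest the shift.

Now take $a=2$ and let $\eta\to0$. Then $z$ tends to the lowest eigenvector of the trailing positive definite $2\times2$ block, and $u_1^{(1)}\to e_2$. The right side of (6.16) tends to $1$. Hence $\psi$ in (5.13) cannot be replaced by any smaller fixed multiple of $\psi$.

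## 7. Conclusions

In exact arithmetic, and relative to the eigenvectors represented in the starting vector, every Lanczos step improves the extreme Ritz subspaces, with the sharp factor in (3.5). An individual Ritz vector improves at every step after the preceding Ritz value has passed its eigenvalue. These properties depend on the Krylov structure and fail for general nested subspaces.

Under (5.12), and in the $A^2$ inner product, a harmonic Ritz vector for a positive eigenvalue converges monotonically as long as all Ritz values are positive. After that it can lose accuracy, but by no more than the computable angle $\psi$. The coefficient of $\psi$ in (5.13) is optimal. We do not know the best constant in Corollary 1.

## REFERENCES

1. V. Druskin, *On monotonicity of the Lanczos approximation to the matrix exponential*, Linear Algebra Appl. **429** (2008) 1679–1683.
2. D. C.-L. Fong and M. A. Saunders, *CG versus MINRES: an empirical comparison*, SQU Journal for Science **17** (2012) 44–62.
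3. A. Frommer, *Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices*, Electron. Trans. Numer. Anal. **35** (2009) 118–128.
4. G. H. Golub, *Some modified matrix eigenvalue problems*, SIAM Review **15** (1973) 318–334.
5. M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards **49** (1952) 409–436.
6. T. Kato, *Perturbation Theory for Linear Operators*, Springer, Berlin (1966).
7. A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, USSR Academy of Sciences, Moscow (1986); English translation, arXiv:2612.00465.
8. Y. Nakatsukasa, *Sharp error bounds for Ritz vectors and approximate singular vectors*, arXiv:1810.02532.
9. C. C. Paige, B. N. Parlett and H. A. van der Vorst, *Approximate solutions and eigenvalue bounds from Krylov subspaces*, Numer. Linear Algebra Appl. **2** (1995) 115–133.
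10. B. N. Parlett, *The Symmetric Eigenvalue Problem*, Prentice-Hall, Englewood Cliffs, N.J. (1980).
11. Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal. **17** (1980) 687–706.
12. D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl. **13** (1992) 357–385.
13. E. Vecharynski, *A generalization of Saad's bound on harmonic Ritz vectors of Hermitian matrices*, arXiv:1512.01584.
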